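\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\GL}{GL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A Short Proof of Arbitrarily Slow Energy Propagation]
{A Short Proof of Arbitrarily Slow Energy Propagation in Scattering Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
F\"uhr and Getter proved that the energy in the deep layers of a wavelet or wavelet-like scattering network can decay arbitrarily slowly, and that a generic square-integrable signal violates any prescribed rate. We give a short proof of their theorem that needs no frequency separation and no additivity estimate. It uses only that the network iterates a homogeneous nonexpansive map between Hilbert spaces. Four of the six hypotheses of the original theorem turn out to be unnecessary. The proof also yields a dichotomy: for every Parseval filter bank, energy decay on $L^2(\R^d)$ is either uniformly exponential or arbitrarily slow.
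\end{abstract}

\maketitle

\noindent\textbf{\small Keywords:} {\small Scattering transform; energy propagation; nonexpansive maps; arbitrarily slow convergence; wavelets}

\noindent\textbf{\small 2020 Mathematics Subject Classification:} {\small 42C15; 42C40; 47H09; 68T07}

\section{Introduction}

\subsection{Motivation and related work}

Mallat's scattering transform \cite{Mallat} is a convolutional network with fixed filters and the modulus as its nonlinearity. Each layer emits part of the energy of the input $f$ and passes on the rest. The energy $W_N(f)$ that reaches depth $N$ measures what is lost by cutting the network off there, so one would like to know how quickly it decays.

The answer depends on the filters. For uniform covering frames, which include certain Gabor frames, Czaja and Li \cite{CL} obtained exponential decay for every $f\in L^2(\R^d)$. For classes of one-dimensional wavelets, Waldspurger \cite{Wal} and Wiatowski, Grohs and B\"olcskei \cite{WGB} obtained exponential decay for Sobolev signals. F\"uhr and Getter \cite{FG} then showed that for wavelets, in any dimension, no rate is valid on all of $L^2(\R^d)$. More recently, Getter \cite{Get} proved that $W_N(f)\to0$ for all $f$ whenever the low-pass filter has nonzero mean, and constructed a filter bank for which even a bandlimited Schwartz signal fails to have exponential decay.

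To our knowledge, the proof in \cite{FG} is the only one available for arbitrarily slow decay. It builds the signal as a series of almost orthogonal pieces that activate almost disjoint groups of filters. This requires an approximate superadditivity inequality for $W_N$ \cite[Lemma 2.1]{FG}, control of the cross terms of the series \cite[proof of Theorem 2.2]{FG}, and a simultaneous inductive selection of dilations, frequency shells and finite sets of filters \cite[Lemmas 2.4 and 2.5]{FG}.

For linear operators, slow decay has a softer explanation. The powers of a contraction either tend to zero exponentially in norm or have arbitrarily slowly decaying orbits; see M\"uller \cite{Mul}, van Neerven \cite{vN}, and Badea, Grivaux and M\"uller \cite[Theorem 2.1]{BGM}. These results do not cover scattering networks, since the modulus is nonlinear and there is no triangle inequality for $W_N^{1/2}$ to appeal to. They do suggest a question:

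\smallskip
\textit{Does the layered structure of the network alone force the same alternative?}

\subsection{Contributions}

We show that it does. The only hypothesis of Theorem \ref{thm:main} is that a fixed fraction of the energy can be carried to any given depth, by a signal that may depend on the depth. If this fails, decay is uniformly exponential. The theorem rests on one application of the Lipschitz inequality (Lemma \ref{lem:ball}) and a geometric series. From it we recover the negative results of \cite{FG} in full, with the same or better constants:
\begin{itemize}
\item the general theorem \cite[Theorem 2.2]{FG}, without its hypotheses (ii)--(v) (Corollary \ref{cor:FG});
\item the density and category statements \cite[Corollary 2.6]{FG} (Corollary \ref{cor:dense});
\item their validity for filter banks nested under dilations and for wavelets \cite[Theorem 2.7, Corollaries 2.8 and 4.6]{FG} (Proposition \ref{prop:dil} and Corollary \ref{cor:wav}).
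\end{itemize}

The plan of the proof, a lower bound on every ball followed by geometrically shrinking corrections, is borrowed from Sokal's proof of the uniform boundedness theorem \cite{Sok}. Our contribution is to obtain that lower bound without linearity, by comparison with a point far out on a ray. This device is familiar from Busemann functions in metric geometry. The category step is the usual Banach--Steinhaus argument, with the same closed sets as in \cite[Proposition 2.3]{FG}. The short computation in Proposition \ref{prop:dil} is that of F\"uhr and Getter, included to keep the proof self-contained.

We do not treat the complementary upper bounds for regular signals in \cite[Section 3]{FG}. For a later approach to such bounds through Sobolev norms, see Getter and Trapasso \cite{GT}.

\subsection{Structure of the paper}

Section \ref{sec:review} records the three elementary properties of the network that we need. Section \ref{sec:slow} proves the main theorem and deduces the general statements of \cite{FG}. Section \ref{sec:appl} turns to wavelets and then to arbitrary filter banks.

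\subsection{Notation}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and fix $d\in\N$. The norm and inner product of $L^2(\R^d)$ are $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$, and $\widehat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\,\mathrm{d}x$. For $A\in\GL_d(\R)$, let $\sigma_{\min}(A)$ be its least singular value, and put
\[
D^1_Af:=|\det A|\,f(A\,\cdot),\qquad D^2_Af:=|\det A|^{1/2}f(A\,\cdot).
\]
A \emph{rate} is a nonincreasing sequence $E=(E_N)_{N\in\N}$ of positive numbers with limit zero. A set is \emph{meagre} if it is a countable union of nowhere dense sets.

\subsection{A brief review of the energy remainder}\label{sec:review}

As in \cite{FG}, the network is given by an output filter $\chi$ and a countable family $\Psi$ of further filters, all in $L^1(\R^d)\cap L^2(\R^d)$. Repeated filters, if any, are counted with multiplicity. The standing assumption is that together they form a semi-discrete Parseval frame:
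\begin{equation}\label{eq:parseval}
\norm{f*\chi}^2+\sum_{\psi\in\Psi}\norm{f*\psi}^2=\norm{f}^2\qquad\text{for all }f\in L^2(\R^d).
\end{equation}
By Plancherel's theorem, this is equivalent to the Littlewood--Paley condition
\begin{equation}\label{eq:LP}
|\widehat\chi(\xi)|^2+\sum_{\psi\in\Psi}|\widehat\psi(\xi)|^2=1\qquad\text{for a.e. }\xi\in\R^d.
\end{equation}
Let $U[\psi]f:=|f*\psi|$. For a path $p=(\psi_1,\dots,\psi_N)$, let $U[p]:=U[\psi_N]\cdots U[\psi_1]$, the empty path giving the identity. The \emph{energy remainder} of a family $\Phi$ of filters at depth $N\in\N_0$ is
\[
W_N[\Phi](f):=\sum_{p\in\Phi^N}\norm{U[p]f}^2 .
\]
We abbreviate
\[
W_N:=W_N[\Psi],\qquad w_N:=W_N^{1/2},\qquad c_N:=\sup_{\norm{h}=1}w_N(h).
\]
The signals that obey a rate $E$ form the set
\[
Y_E:=\{f\in L^2(\R^d)\mid W_N(f)\in\mathcal O(E_N)\}.
\]
The following facts are standard; for b), compare \cite[Proposition 2.5]{Mallat}.

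\begin{lemma}\label{lem:basic}
Let $f,g\in L^2(\R^d)$, $t\in\R$ and $N,K\in\N_0$. Then:
\begin{enumerate}
\item[a)] $w_N(tf)=|t|\,w_N(f)$.
\item[b)] $|w_N(f)-w_N(g)|\le\norm{f-g}$. In particular, $c_N\le1$.
\item[c)] $w_{N+K}(f)\le c_K\,w_N(f)$. In particular, $w_N(f)$ is nonincreasing in $N$, and $c_{N+K}\le c_Kc_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) is clear. For $u,v\in L^2(\R^d)$, \eqref{eq:parseval} gives
\[
\sum_{\psi\in\Psi}\norm{U[\psi]u-U[\psi]v}^2\le\sum_{\psi\in\Psi}\norm{(u-v)*\psi}^2\le\norm{u-v}^2 .
\]
By induction, $\sum_{p\in\Psi^N}\norm{U[p]f-U[p]g}^2\le\norm{f-g}^2$. Taking $g=0$ shows that $w_N$ is finite, and b) follows from the reverse triangle inequality in $\ell^2(\Psi^N;L^2(\R^d))$. For c), split each path after $N$ steps and use a):
\[
W_{N+K}(f)=\sum_{p\in\Psi^N}W_K(U[p]f)\le c_K^2\sum_{p\in\Psi^N}\norm{U[p]f}^2=c_K^2\,W_N(f).\qedhere
\]
\end{proof}

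\section{Slow Scattering Propagation}\label{sec:slow}

We first describe the idea. Suppose that a unit vector $h$ loses no energy up to depth $N$, so that $w_N(th)=t$ for $t>0$. Along this ray, $w_N$ grows as fast as its Lipschitz constant permits. If $\re\langle g,h\rangle\ge0$, then a very distant point of the ray is essentially no farther from $g+rh$ than from $rh$. Hence $w_N(g+rh)\ge r$, however $g$ and $h$ interact inside the network. The next lemma shows that it is enough to have vectors that lose arbitrarily little energy.

\begin{lemma}\label{lem:ball}
If $c_N=1$, then for every $g\in L^2(\R^d)$ and $r>0$,
\[
\sup_{\norm{f-g}\le r}w_N(f)\ge r .
\]
\end{lemma}

\begin{proof}
Denote the supremum by $s$. Let $t>0$ and $\norm{h}=1$. Since $w_N(-h)=w_N(h)$, we may choose the sign of $h$ so that $\re\langle g,h\rangle\ge0$. By Lemma \ref{lem:basic}a) and b),
\begin{align*}
s\ge w_N(g+rh)&\ge w_N\big((r+t)h\big)-\norm{th-g}\\
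&\ge(r+t)\,w_N(h)-\sqrt{t^2+\norm{g}^2}.
\end{align*}
Taking the supremum over $h$ gives $s\ge r+t-\sqrt{t^2+\norm{g}^2}$. Now let $t\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that
\begin{equation}\label{eq:hyp}
\inf_{N\in\N}c_N>0,
\end{equation}
and let $E$ be a rate.
\begin{enumerate}
\item[a)] For every $g\in L^2(\R^d)$ and $\lambda\in(0,1)$ there is $f\in L^2(\R^d)$ with
\[
\norm{f-g}^2\le E_1\qquad\text{and}\qquad W_N(f)\ge\lambda E_N\quad\text{for all }N\in\N.
\]
\item[b)] The set $Y_E$ is meagre, and its complement is dense in $L^2(\R^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}, $c_{kN}\le c_N^k\le1$ for all $k,N\in\N$. Thus \eqref{eq:hyp} forces $c_N=1$ for every $N$, and Lemma \ref{lem:ball} applies at every depth.

a) By homogeneity we may assume that $E_1=1$. Write $\sqrt\lambda=1-3q$ with $q\in(0,\frac13)$. For $k\in\N_0$, choose $N_k\in\N$ with $\sqrt{E_{N_k}}\le q^{k+1}$. Starting from $g_0:=g$, use Lemma \ref{lem:ball} to pick $g_1,g_2,\dots$ such that
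\[
\norm{g_{k+1}-g_k}\le q^k-q^{k+1}\qquad\text{and}\qquad w_{N_k}(g_{k+1})\ge q^k-2q^{k+1}.
\]
This sequence is Cauchy, and its limit $f$ satisfies $\norm{f-g_k}\le q^k$ for all $k\in\N_0$. In particular, $\norm{f-g}\le1$. Given $N\in\N$, take $k\in\N_0$ with $q^{k+1}<\sqrt{E_N}\le q^k$. Then $N<N_k$, because $E$ is nonincreasing. Lemma \ref{lem:basic}c) and b) give
\[
w_N(f)\ge w_{N_k}(f)\ge w_{N_k}(g_{k+1})-q^{k+1}\ge(1-3q)\,q^k\ge\sqrt{\lambda E_N}.
\]

b) The set $Y_E$ is the union over $m\in\N$ of the sets
\[
\{f\in L^2(\R^d)\mid W_N(f)\le mE_N\text{ for all }N\in\N\},
\]
which are closed by Lemma \ref{lem:basic}b). If one of them contained a closed ball of radius $r>0$, Lemma \ref{lem:ball} would give $r^2\le mE_N$ for all $N$, contradicting $E_N\to0$. So $Y_E$ is meagre, and its complement is dense by Baire's theorem.
\end{proof}

The general theorem of F\"uhr and Getter follows by taking $\lambda=\frac14$.

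\begin{corollary}\label{cor:FG}
Let $F=(f_m)_{m\in\N_0}$ be a sequence in $L^2(\R^d)$ with $C_F:=\sup_m\norm{f_m}^2<\infty$. Suppose that there are $\delta>0$ and indices $m_k$ with $W_k(f_{m_k})\ge4\delta$ for all $k\in\N$. Then for every rate $E$ there is $f_E\in L^2(\R^d)$ with
\begin{enumerate}
\item[a)] $\norm{f_E}^2\le2C_F(1+E_1)$,
\item[b)] $\norm{f_E-f_0}^2\le C_FE_1$,
\item[c)] $W_N(f_E)\ge\delta E_N$ for all $N\in\N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For all $k$ we have $4\delta\le c_k^2\,C_F\le C_F$, so \eqref{eq:hyp} holds. Apply Theorem \ref{thm:main}a) with $g=f_0$, $\lambda=\frac14$ and the rate $4\delta E$. This gives c) and $\norm{f_E-f_0}^2\le4\delta E_1\le C_FE_1$. Part a) follows from $\norm{f_E}^2\le2\norm{f_0}^2+2\norm{f_E-f_0}^2$.
\end{proof}

The two assumptions of this corollary are hypotheses (i) and (vi) of \cite[Theorem 2.2]{FG}. The conclusions are the same as there, except that $C_F$ replaces $2C_F$ in b). Hypotheses (ii)--(v), on almost orthogonality and separation by disjoint sets of filters, have not been used.

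\begin{corollary}\label{cor:dense}
Assume \eqref{eq:hyp}. Let $g\in L^2(\R^d)$ and $C_g:=2(1+\norm{g}^2)$. Then for every rate $E$ there is $f_{g,E}\in L^2(\R^d)$ with
\begin{enumerate}
\item[a)] $\norm{f_{g,E}}^2\le C_g(1+E_1)$,
\item[b)] $\norm{f_{g,E}-g}^2\le C_gE_1$,
\item[c)] $W_N(f_{g,E})\ge\frac14(1+\norm{g}^2)E_N$ for all $N\in\N$.
\end{enumerate}
Moreover, $Y_E$ is meagre and has dense complement.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\lambda=\frac14$ and the rate $(1+\norm{g}^2)E$, and bound $\norm{f_{g,E}}^2$ as in the preceding proof.
\end{proof}

This contains \cite[Corollary 2.6]{FG}. There it is assumed that
\[
\delta:=\inf_{\norm{f}=1}\ \inf_{k\in\N}\ \limsup_{m\to\infty}W_k(D^2_{A_m}f)>0
\]
for suitable $A_m\in\GL_d(\R)$, and the lower bound in c) is $\frac{\delta}{8}\norm{g}^2E_N$. Since $D^2_{A_m}$ is unitary, $\delta\le c_k^2\le1$ for all $k$. Hence \eqref{eq:hyp} holds, and our lower bound is the larger one.

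It remains to verify \eqref{eq:hyp} for wavelet-like filter banks. Here we follow the computation in \cite[Theorem 2.7]{FG}.

\begin{proposition}\label{prop:dil}
Let $A_m\in\GL_d(\R)$, $m\in\N$, satisfy $\sigma_{\min}(A_m)\to\infty$, and suppose that the families $\Psi_m:=D^1_{A_m^{-1}}\Psi$ satisfy $\Psi_m\subseteq\Psi_{m+1}$ for all $m$. Then their union $\Psi_\infty$ is a semi-discrete Parseval frame, and
\[
\lim_{m\to\infty}W_N(D^2_{A_m}f)=\norm{f}^2\qquad\text{for all }f\in L^2(\R^d),\ N\in\N.
\]
In particular, \eqref{eq:hyp} holds, so Theorem \ref{thm:main} and Corollary \ref{cor:dense} apply.
\end{proposition}

\begin{proof}
The Fourier transform of $D^1_{A^{-1}}\psi$ is $\widehat\psi(A^T\cdot)$, and $|A_m^T\xi|\ge\sigma_{\min}(A_m)|\xi|$. By \eqref{eq:LP} and the Riemann--Lebesgue lemma, for a.e.\ $\xi$,
\[
\sum_{\psi\in\Psi_\infty}|\widehat\psi(\xi)|^2=\lim_{m\to\infty}\sum_{\psi\in\Psi_m}|\widehat\psi(\xi)|^2=\lim_{m\to\infty}\big(1-|\widehat\chi(A_m^T\xi)|^2\big)=1 .
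\]
Thus $\sum_{\psi\in\Psi_\infty}\norm{u*\psi}^2=\norm{u}^2$ for all $u\in L^2(\R^d)$. Applying this identity $N$ times gives $W_N[\Psi_\infty](f)=\norm{f}^2$.

A change of variables shows that $(D^2_Au)*\psi=D^2_A(u*D^1_{A^{-1}}\psi)$. The operator $D^2_A$ is unitary and commutes with the modulus, and the path sets $\Psi_m^N$ increase to $\Psi_\infty^N$. By monotone convergence,
\[
W_N(D^2_{A_m}f)=W_N[\Psi_m](f)\longrightarrow W_N[\Psi_\infty](f)=\norm{f}^2 .
\]
Taking $\norm{f}=1$ shows that $c_N=1$.
\end{proof}

If $\sigma_{\min}(A)>1$, then $\sigma_{\min}(A^m)\ge\sigma_{\min}(A)^m\to\infty$, and the choice $A_m=A^m$ gives \cite[Corollary 2.8]{FG}.

\section{Applications}\label{sec:appl}

\subsection{Scattering with wavelets}

Let $a>1$ and $J\in\Z$, and let $G$ be a finite group of orthogonal $d\times d$ matrices. Suppose that $\psi,\phi\in L^1(\R^d)\cap L^2(\R^d)$ satisfy
\begin{equation}\label{eq:wav}
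|\widehat\phi(\xi)|^2+\sum_{j=1}^\infty\sum_{M\in G}|\widehat\psi(a^{-j}M^{-1}\xi)|^2=1\qquad\text{for a.e. }\xi\in\R^d.
\end{equation}
With $\psi_{j,M}:=a^{dj}\psi(a^jM^{-1}\cdot)$, the associated \emph{wavelet-generated} filter bank is
\[
\chi:=a^{-dJ}\phi(a^{-J}\cdot),\qquad\Psi:=\{\psi_{j,M}\mid j\in\Z,\ j>-J,\ M\in G\}.
\]
Evaluating \eqref{eq:wav} at $a^J\xi$ gives \eqref{eq:LP}.

\begin{corollary}\label{cor:wav}
The conclusions of Theorem \ref{thm:main} and Corollary \ref{cor:dense} hold for every wavelet-generated filter bank, in every dimension.
\end{corollary}

\begin{proof}
Let $A_m$ be $a^m$ times the identity. Then $\Psi_m=\{\psi_{j,M}\mid j>-J-m,\ M\in G\}$ increases with $m$, and Proposition \ref{prop:dil} applies.
\end{proof}

This recovers \cite[Corollary 4.6]{FG}.

\subsection{Scattering with arbitrary filters}

Condition \eqref{eq:hyp} is also necessary for slow decay, which answers the question from the introduction.

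\begin{corollary}\label{cor:dich}
For every filter bank satisfying \eqref{eq:parseval}, exactly one of the following holds.
\begin{enumerate}
\item[(i)] There are $C>0$ and $\alpha\in(0,1)$ with $W_N(f)\le C\alpha^N\norm{f}^2$ for all $f\in L^2(\R^d)$ and $N\in\N$.
\item[(ii)] The conclusions of Theorem \ref{thm:main} hold for every rate $E$.
\end{enumerate}
\end{corollary}

\begin{proof}
If \eqref{eq:hyp} holds, we have (ii). Otherwise $c_K^2\le\frac12$ for some $K\in\N$, and Lemma \ref{lem:basic}c) gives $W_N(f)\le2^{-\lfloor N/K\rfloor}\norm{f}^2$, which implies (i). The rate $E_N=1/N$ shows that the two cases exclude each other.
\end{proof}

\begin{remark}
A single signal without exponential decay therefore makes arbitrarily slow decay generic. For example, \cite[Theorem 1.6]{Get} provides a Parseval filter bank on $\R$ and a signal $f$ with $\limsup_{N\to\infty} w_N(f)^{1/N}=1$. That filter bank belongs to case (ii).
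\end{remark}

\section{Concluding remarks}

The first step in the proof of Theorem \ref{thm:main}, which upgrades $\inf_Nc_N>0$ to $c_N=1$, is what compensates for the lack of linearity. For a linear operator $T$, the supremum of $\lVert Tx\rVert$ over any ball of radius $r$ is at least $r\lVert T\rVert$, whatever the value of $\lVert T\rVert$ \cite{Sok}. Homogeneity and the Lipschitz property alone give no such bound. The function $(x,y)\mapsto\max\{|y|-|x|,0\}/\sqrt2$ on $\R^2$ has properties a) and b) of Lemma \ref{lem:basic}, yet it vanishes on arbitrarily large discs.

Finally, the proof of Theorem \ref{thm:main} sees the network only through Lemma \ref{lem:basic}. The theorem and the dichotomy therefore remain true, with the same proofs, on any nonzero space $L^2(X,\mu)$, with the convolutions replaced by countably many linear operators $T_i$ satisfying $\sum_i\norm{T_if}^2\le\norm{f}^2$.

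\end{document}
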